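\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\hO}{\widehat{\Omega}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
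\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Sym}{Sym}

\title{A globally convergent Newton method for trace functions\\ on real flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method on a manifold depends on the coordinates that carry the
Newton step back to the manifold. On every real flag manifold we construct
smooth coordinates in which each Newton step, for each linear trace function,
reduces the norm of the gradient by a factor $\kappa<1$. The coordinates and
the factor depend only on the manifold. No line search is used, and the
Hessian is shifted only if it is exactly singular. The gradient thus tends to
zero geometrically from every starting point, independently of spectral gaps.
If all critical points are nondegenerate, the iterates converge quadratically
to one of them. The result covers the complete symmetric eigenvalue problem,
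block diagonalization, the singular value decomposition and Procrustes
problems on Stiefel manifolds. For regular orbits $\kappa$ is explicit. In
contrast, Newton's method along geodesics of projective space converges to
noncritical points from an open set, for every symmetric matrix with at least
four distinct eigenvalues.

\medskip\noindent
\textbf{Keywords} Newton's method $\cdot$ global convergence $\cdot$ flag
manifold $\cdot$ parametrizations $\cdot$ eigenvalue and singular value
decomposition

\noindent
\textbf{Mathematics Subject Classification} 49M15 $\cdot$ 65F15 $\cdot$ 53C30
$\cdot$ 22E46
\end{abstract}

\section{Introduction}
Many decompositions in numerical linear algebra amount to finding a critical
point of a linear trace function $f_A(P)=\tr(AP)$ on an orbit of a compact
matrix group \cite{Brockett,HM}. Invariant subspaces of symmetric matrices
lead to Gra{\ss}mannians, complete eigenbases to isospectral manifolds, and
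Procrustes problems to Stiefel manifolds. All these orbits, and those that
belong to the singular value decomposition, are real flag manifolds. Newton's
method finds a nondegenerate critical point very quickly once it is close to
one. In this paper we show that, in suitable coordinates, no closeness is
needed.

Newton's method along geodesics goes back to Gabay \cite{Gabay} and was
developed for eigenvalue problems by Smith \cite{Smith} and by Edelman, Arias
and Smith \cite{EAS}. Shub \cite{Shub} replaced the exponential map by more
general maps from the tangent spaces to the manifold. Helmke, H\"uper and
Trumpf \cite{HHT} work with two families of parametrizations. The first one,
$\mu_P$, pulls the function back to a vector space, and the second one,
$\nu_P$, pushes the Euclidean Newton step forward. They prove local quadratic
convergence on Gra{\ss}mannians and Lagrange Gra{\ss}mannians, and use the
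freedom in $\nu_P$ to lower the cost of an iteration. Manton \cite{Manton}
gave a very general local theory of such methods. For the complete symmetric
eigenvalue problem, the Newton step is the first order correction used in
refinement schemes from Jahn \cite{Jahn} to Ogita and Aishima \cite{OA}. All
of this work concerns starting points near a solution.

Less is known far from a solution. On projective space, Newton's method with
the $QR$-coordinates of \cite{HHT} is the Rayleigh quotient iteration. Its
residuals decrease, by Parlett and Kahan \cite{PK}, and it converges from
almost every starting vector, by Batterson and Smillie \cite{BS}. It can
nevertheless stay arbitrarily long near the bisectors of two eigenvectors. For
subspaces of higher dimension, Absil et al.\ \cite{ASVM} compare the global
behavior of several iterations and propose heuristics to improve it. Trust
region methods \cite{ABG} enforce convergence by testing and rejecting steps.
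Jacobi methods, which exist on compact Lie algebras as well
\cite{Wildberger,KHH}, perform one elementary rotation at a time and inspect
the matrix after each of them. With greedy pivoting they converge at a rate
that does not depend on the matrix.

We prove that Newton's method itself has such a rate if $\nu_P$ is chosen
properly. On every real flag manifold $M$ there are a smooth family of
parametrizations $\nu_P:T_PM\to M$ and a number $\kappa<1$ such that, for all
$A$, $P$ and $\xi$,
\begin{equation}\label{eq:main}
 \Hess f_A(P)\,\xi=-\grad f_A(P)
 \quad\Longrightarrow\quad
 \|\grad f_A(\nu_P(\xi))\|\le\kappa\,\|\grad f_A(P)\|.
\end{equation}
The map $\nu_P$ sees only the step $\xi$, and not the matrix $A$. The same new
point therefore has to be an improvement for a whole linear space of cost
functions, namely for all those with Newton step $\xi$.

The difficulty lies in long steps. Their components may have many different
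orders of magnitude, and the components on any one scale may account for
almost all of the gradient. Shortening the step by a scalar factor suppresses
all scales but the largest. Instead, we apply to the step the gradient map of
an invariant convex function, a smoothed nuclear norm. The main technical
result, Proposition~\ref{prop:key}, shows that this bounded map retains every
scale. For regular orbits an elementary formula does the same. It gives
$\kappa=1-\frac{2}{25}n^{-10}$ for the diagonalization of symmetric
$n\times n$ matrices.

Section~\ref{sec:geo} collects the geometry of real flag manifolds and
computes the Newton equation. The parametrizations are constructed in
Section~\ref{sec:par}. In Section~\ref{sec:newton} we prove \eqref{eq:main}
and global convergence. There we also show that the method along geodesics
fails on open sets, and that a submanifold of a sphere can satisfy
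\eqref{eq:main} only if it is taut. We end with the algorithm for the
symmetric eigenvalue problem.

\section{Riemannian geometry of real flag manifolds}\label{sec:geo}
The facts on Lie algebras that we use can be found in \cite{Knapp}, and those
on flag manifolds in \cite{DKV}. Matrices carry the Frobenius inner product
$\langle X,Y\rangle=\operatorname{Re}\tr(X^*Y)$ and its norm. We write
$\ad_XY=[X,Y]=XY-YX$, so that $\|[X,Y]\|\le2\|X\|\|Y\|$.

Let $\fg\subset\R^{n\times n}$ be a Lie algebra that is closed under
transposition. Every real semisimple Lie algebra has such a realization. Then
$\fg=\fk\oplus\fp$, where $\fk$ consists of the skew-symmetric and $\fp$ of
the symmetric matrices in $\fg$. Let $K\subset\SO_n$ be the connected Lie
group with Lie algebra $\fk$. For $Q\in\fp$, the orbit
\begin{equation}
 M=\{\Theta Q\Theta^\top\mid\Theta\in K\}
\end{equation}
is called a \emph{real flag manifold}. It is a compact connected submanifold
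of a sphere in $\fp$. We assume that it is not a point and give it the induced
Euclidean metric. The main examples are the following.
\begin{enumerate}
\item For $\fg=\R^{n\times n}$, the orbit consists of the symmetric matrices
with the spectrum of $Q$. Its points are the flags in $\R^n$ of a fixed type.
If $Q$ is a projection of rank $m$, it is the Gra{\ss}mannian $\Gr_{m,n}$.
Complex and quaternionic flags arise in the same way.
\item For the Lie algebra of Hamiltonian matrices and
$Q=\frac12\diag(I,-I)$, the orbit is a translate of the Lagrange
Gra{\ss}mannian of \cite{HHT}.
\item For $\fg=\mathfrak{so}(l,m)$, the space $\fp$ is identified with
$\R^{l\times m}$, on which $\SO_l\times\SO_m$ acts from the left and the
right. Orbits of matrices with orthonormal columns are Stiefel manifolds if
$l>m$, and copies of $\SO_m$ if $l=m$. Orbits of matrices with distinct
positive singular values belong to the singular value decomposition.
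\end{enumerate}

For $P\in M$, the operator $\ad_P$ is self-adjoint on $\fg$ and interchanges
$\fk$ and $\fp$. Splitting into its kernel and its image gives orthogonal
decompositions
\begin{equation}
 \fk=\fk_P\oplus\fm_P,\qquad \fp=N_PM\oplus T_PM .
\end{equation}
Here $\fk_P$ and the normal space $N_PM$ consist of the elements that commute
with $P$. The map $\Omega\mapsto[\Omega,P]$ is an isomorphism of $\fm_P$ onto
the tangent space $T_PM$. We denote the orthogonal projections of $\fp$ onto
$T_PM$ and $N_PM$ by $\pi_P$ and $\pi_P^\perp$. If $D\in N_PM$, then $\ad_D$
commutes with $\ad_P$, and therefore
\begin{equation}\label{eq:tangent}
 [\fm_P,D]\subset T_PM .
\end{equation}

Conjugation by $\e^{X}$, $X\in\fk$, is an isometry. From
$\e^XB\e^{-X}-B=\int_0^1\e^{sX}[X,B]\e^{-sX}\,\mathrm{d}s$ we obtain in turn
\begin{equation}\label{eq:taylor}
 \|\e^XB\e^{-X}-B\|\le\|[X,B]\|,\qquad
 \|\e^XB\e^{-X}-B-[X,B]\|\le\|X\|\,\|[X,B]\| .
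\end{equation}

\subsection{Gradients and Hessians}
For $A\in\fp$ let $f_A:M\to\R$, $f_A(P)=\tr(AP)$. On a general flag manifold
the curves $\e^{t\Omega}P\e^{-t\Omega}$ are not geodesics of the Euclidean
metric. The Hessian can be computed from them all the same.

\begin{proposition}\label{prop:hess}
Write $A=D+E$ with $D\in N_PM$ and $E\in T_PM$. Then
\[
 \grad f_A(P)=E,\qquad \Hess f_A(P)\,[\Omega,P]=-[\Omega,D]
 \quad\text{for }\Omega\in\fm_P .
\]
Hence $\xi=[\Omega,P]$ solves the Newton equation if and only if
\begin{equation}\label{eq:newton}
 [\Omega,D]=E .
\end{equation}
\end{proposition}

\begin{proof}
The gradient is the tangential part of $A$. The acceleration of a geodesic is
normal, and the normal part of the acceleration of any curve in $M$ depends
only on its velocity. Using the curve $\e^{t\Omega}P\e^{-t\Omega}$, we find
that the Hessian form at $[\Omega,P]$ equals
\[
 \langle D,[\Omega,[\Omega,P]]\rangle=-\langle[\Omega,D],[\Omega,P]\rangle .
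\]
By \eqref{eq:tangent}, $[\Omega,P]\mapsto-[\Omega,D]$ maps $T_PM$ to itself.
It is self-adjoint because $\ad_P\ad_D$ is.
\end{proof}

In the first example, take an eigenbasis of $P$. Then $D$ is the block
diagonal part of $A$, the gradient $E$ is the off-diagonal part, and
\eqref{eq:newton} is one Sylvester equation for each pair of blocks.

\section{Parametrizations and coordinates}\label{sec:par}
\subsection{Truncated exponential coordinates}
We first list what is required of a rule for shortening Newton steps.

\begin{definition}\label{def:trunc}
Let $0<c\le1\le L$. A \emph{truncation} with constants $(c,L)$ is a family of
smooth maps $\fm_P\to\fm_P$, $\Omega\mapsto\hO$, for $P\in M$, that is
compatible with conjugation by $K$ and satisfies
\begin{align}
 &\|\hO\|\le\min\{\|\Omega\|,L\},\tag{T1}\\
 &\|[\hO,D]\|^2\le\langle[\hO,D],[\Omega,D]\rangle,\tag{T2}\\
 &\langle[\hO,D],[\Omega,D]\rangle
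   +\|\pi_P^\perp[\hO,[\Omega,D]]\|^2\ge c\,\|[\Omega,D]\|^2\tag{T3}
\end{align}
for all $\Omega\in\fm_P$ and $D\in N_PM$.
\end{definition}

The two terms on the left of (T3) describe two ways in which a rotation in the
direction $\hO$ reduces the gradient $E=[\Omega,D]$. It can cancel a part of
$E$, or it can turn a part of $E$ into the normal space.

Given a truncation, put
\begin{equation}\label{eq:constants}
 \tau=\frac{c}{20L^2},\qquad \kappa=1-\frac{c\tau^2}{8}.
\end{equation}
Choose a smooth function $\chi:\R\to[0,1]$ with $\chi(s)=1$ for $s\le c/8$ and
$\chi(s)=0$ for $s\ge c/4$. For $\xi=[\Omega,P]$ with $\Omega\in\fm_P$, we
define the \emph{truncated exponential coordinates} by
\begin{equation}\label{eq:nu}
 \nu_P(\xi)=\e^{X(\Omega)}P\e^{-X(\Omega)},\qquad
 X(\Omega)=\chi(\|\Omega\|)\,\Omega+\bigl(1-\chi(\|\Omega\|)\bigr)\,\tau\hO .
\end{equation}
Each $\nu_P$ is smooth and the family is equivariant, so $\nu:TM\to M$ is
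smooth. For small $\Omega$ we have $X(\Omega)=\Omega$. Thus $\nu_P(0)=P$ and
$\mathrm{D}\nu_P(0)=\id$, as required in \cite{HHT}. On Gra{\ss}mannians and
Lagrange Gra{\ss}mannians, $\nu_P$ agrees near $0$ with the Riemannian
exponential map. By (T1),
\begin{equation}\label{eq:Xbound}
 \|X(\Omega)\|\le\min\{\|\Omega\|,\tfrac14\}.
\end{equation}
It remains to construct truncations.

\subsection{Regular orbits}
The orbit $M$ is \emph{regular} if the elements of $N_PM$ commute with each
other. This is the case for the complete eigenvalue and singular value
decompositions. Then $N_PM$ is a maximal abelian subspace of $\fp$. The space
$\fm_P$ is an orthogonal sum of subspaces $\fk_\alpha$, one for each pair
$\pm\alpha$ of restricted roots, and
\begin{equation}\label{eq:roots}
 \ad_D\ad_{D'}=\alpha(D)\alpha(D')\id\quad\text{on }\fk_\alpha
 \qquad(D,D'\in N_PM).
\end{equation}
We identify roots with vectors in $N_PM$. Let $R$ be the number of positive
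roots, and let $\lambda>0$ be the smallest eigenvalue of the Gram matrix of
the simple roots. Neither number depends on the choice of positive roots.

\begin{proposition}\label{prop:regular}
Let $M$ be regular, and let $\Omega_\alpha$ be the component of $\Omega$ in
$\fk_\alpha$. Then
\begin{equation}\label{eq:regtrunc}
 \hO=\sum_{\alpha>0}\frac{\Omega_\alpha}{\sqrt{1+\|\Omega_\alpha\|^2}}
\end{equation}
is a truncation with constants $c=\min\{1,\lambda\}$ and $L=\sqrt R$.
\end{proposition}

\begin{proof}
Smoothness, equivariance and (T1) are clear. Given $D$, choose the positive
roots so that $\alpha(D)\ge0$ for all of them. Put
$\theta_\alpha=(1+\|\Omega_\alpha\|^2)^{-1/2}$ and
$e_\alpha=\alpha(D)\|\Omega_\alpha\|$. By \eqref{eq:roots},
\[
 \|[\Omega,D]\|^2=\sum e_\alpha^2,\qquad
 \|[\hO,D]\|^2=\sum\theta_\alpha^2e_\alpha^2
 \le\sum\theta_\alpha e_\alpha^2=\langle[\hO,D],[\Omega,D]\rangle .
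\]
This proves (T2).

Let $Z=-\pi_P^\perp[\hO,[\Omega,D]]$. For $D'\in N_PM$ we have
$\langle Z,D'\rangle=\langle[\Omega,D],[\hO,D']\rangle$, and hence
\[
 Z=\sum_{\alpha>0}z_\alpha\alpha,\qquad
 z_\alpha=\theta_\alpha\|\Omega_\alpha\|e_\alpha\ge0,\qquad
 z_\alpha^2=(1-\theta_\alpha^2)e_\alpha^2 .
\]
Every positive root is a nonzero combination of simple roots with nonnegative
integer coefficients. The coefficients $\zeta_k$ of $Z$ with respect to the
simple roots therefore satisfy $\sum\zeta_k^2\ge\sum z_\alpha^2$. It follows
that $\|Z\|^2\ge\lambda\sum(1-\theta_\alpha^2)e_\alpha^2$. Adding
$\sum\theta_\alpha e_\alpha^2\ge\sum\theta_\alpha^2e_\alpha^2$ gives (T3).
\end{proof}

\subsection{Arbitrary orbits}
If $M$ is not regular, the Hessians at $P$ have no common eigenbasis, and
there is no decomposition of the step that suits all $D$. We replace
\eqref{eq:regtrunc} by a formula that needs none.

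Fix $P\in M$. The space $\fk\oplus\imath\fp$ is a real Lie algebra of
skew-Hermitian matrices. It is the orthogonal sum of
\[
 \fu=\fk_P\oplus\imath N_PM\qquad\text{and}\qquad W=\fm_P\oplus\imath T_PM .
\]
The centralizer $\fu$ of $P$ is a subalgebra, and it acts on $W$ by the
skew-adjoint operators $Y\cdot w:=[Y,w]$. Let $r=\dim\fu$. For $w\in W$ define
\begin{equation}\label{eq:V}
 \Phi_w:\fu\to W,\quad Y\mapsto Y\cdot w,\qquad\qquad
 V(w)=\tr\,(\id+\Phi_w^*\Phi_w)^{1/2}.
\end{equation}
The function $V$ is smooth on $W$. We write $V''(w)$ both for its Hessian form
and for the associated operator.

Let $Y_1,\dots,Y_r$ be an orthonormal eigenbasis of $\Phi_w^*\Phi_w$. The
vectors $Y_i\cdot w$ are then mutually orthogonal. Put
\[
 \sigma_i=\|Y_i\cdot w\|,\qquad s_i=\sqrt{1+\sigma_i^2},\qquad
 \delta_w(z)^2=\min_{Y\in\fu}\bigl(\|Y\|^2+\|z-Y\cdot w\|^2\bigr).
\]
Thus $\delta_w(z)$ is the distance of $(0,z)\in\fu\oplus W$ from the graph of
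$\Phi_w$.

\begin{lemma}\label{lem:V}
We have $\nabla V(0)=0$ and $\|\nabla V(w)\|\le2r$. For all $v,w\in W$ and
$Y\in\fu$,
\begin{gather}
 \sum_i\frac{\delta_w(Y_i\cdot v)^2}{s_i}\le V''(w)(v,v)\le4r\|v\|^2,
 \label{eq:Vhess}\\
 Y\cdot\nabla V(w)=V''(w)(Y\cdot w).\label{eq:equiv}
\end{gather}
\end{lemma}

\begin{proof}
Put $g_{ij}=\langle Y_i\cdot w,Y_j\cdot v\rangle/s_i$. The derivative of $V$
in the direction $v$ is $\sum_ig_{ii}$, which gives the two statements on
$\nabla V$. The divided difference formula for derivatives of matrix functions
\cite[Section V.3]{Bhatia} gives
\[
 V''(w)(v,v)=\sum_j\frac{\|Y_j\cdot v\|^2}{s_j}
 -\sum_{i,j}\frac{(s_ig_{ij}+s_jg_{ji})^2}{2s_is_j(s_i+s_j)} .
\]
The upper bound in \eqref{eq:Vhess} follows. The vectors
$(Y_i,Y_i\cdot w)/s_i$ form an orthonormal basis of the graph of $\Phi_w$, so
that $\|Y_j\cdot v\|^2=\delta_w(Y_j\cdot v)^2+\sum_ig_{ij}^2$. Substituting
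this, we obtain
\[
 V''(w)(v,v)=\sum_j\frac{\delta_w(Y_j\cdot v)^2}{s_j}
 +\sum_{i<j}\frac{(g_{ij}-g_{ji})^2}{s_i+s_j},
\]
and with it the lower bound. Finally, conjugation of $w$ by $\e^{tY}$ does not
change the singular values of $\Phi_w$. Hence it preserves $V$ and commutes
with the map $\nabla V$. Differentiation at $t=0$ gives \eqref{eq:equiv}.
\end{proof}

The next lemma rests on the finiteness of a set of sign patterns, in the same
way as Stewart's bound for weighted projections \cite{Stewart}.

\begin{lemma}\label{lem:sign}
There is a constant $C$ with the following property. If $Y$ is a unit
eigenvector of $\Phi_w^*\Phi_w$ with eigenvalue $\sigma^2>0$, and
$u=Y\cdot w/\sigma$, then
\[
 \langle u,z\rangle^2\le C\,\|Y\cdot z\|\,\|z\|\qquad\text{for all }z\in W.
\]
\end{lemma}

\begin{proof}
Let $\ft\subset\fu$ be a maximal abelian subalgebra containing $Y$. Then $W$
is the orthogonal sum of a subspace annihilated by $\ft$ and of planes $W_k$.
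On $W_k$, an element $H\in\ft$ acts as $\alpha_k(H)$ times a fixed rotation by
a right angle, where $\alpha_k$ is a linear form.

There is an $H\in\ft$ such that $\alpha_k(Y)\alpha_k(H)\ge|\alpha_k(Y)|$ for
all $k$, for instance a large multiple of $Y$. This condition depends only on
the signs of the numbers $\alpha_k(Y)$. There are finitely many sign patterns,
and all maximal abelian subalgebras of $\fu$ are conjugate. We may therefore
choose $H$ with $\|H\|\le C$, where $C$ is independent of $Y$ and $w$.

Let $w_k$ and $z_k$ be the components of $w$ and $z$ in $W_k$. Then
\[
 \sum_k|\alpha_k(Y)|\,\|w_k\|^2\le\langle Y\cdot w,H\cdot w\rangle
 =\sigma^2\langle Y,H\rangle\le C\sigma^2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
 \langle Y\cdot w,z\rangle^2\le C\sigma^2\sum_k|\alpha_k(Y)|\,\|z_k\|^2
 \le C\sigma^2\|Y\cdot z\|\,\|z\|.\qedhere
\]
\end{proof}

We come to the central estimate. The point is that its constant is uniform in
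$w$, although $w$ is unbounded and the rank of $\Phi_w$ varies.

\begin{proposition}\label{prop:key}
There is $c_0>0$ such that
\begin{equation}\label{eq:key}
 V''(w)(v,v)+\|\Phi_{\nabla V(w)}^*v\|^2\ge c_0\|v\|^2
\end{equation}
for all $w\in W$ and all $v\in\im\Phi_w$.
\end{proposition}

\begin{proof}
Suppose not. Then there are sequences $w$ and $v\in\im\Phi_w$, whose index we
suppress, such that
\begin{equation}\label{eq:contra}
 \|v\|=1,\qquad V''(w)(v,v)\to0,\qquad \Phi_y^*v\to0,
 \qquad\text{where }y=\nabla V(w).
\end{equation}
We pass to a subsequence along which each $\sigma_i$ is either always zero or
always positive. In the second case put $u_i=Y_i\cdot w/\sigma_i$. These
vectors form an orthonormal basis of $\im\Phi_w$, and statements about $u_i$
refer only to the indices for which it is defined. We may also assume that the
bounded sequences $Y_i,u_i,v,y$ have limits $\bar Y_i,\bar u_i,\bar v,\bar y$,
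and that all $\sigma_i$ and all defined quotients $\sigma_i/\sigma_j$ converge
in $[0,\infty]$. By Lemma~\ref{lem:sign},
\begin{equation}\label{eq:star}
 \bar Y_i\cdot z=0\quad\Longrightarrow\quad\langle\bar u_i,z\rangle=0 .
\end{equation}

Let $I=\{i\mid\sigma_i\to\infty\}$. By a \emph{scale} $\sigma$ we mean the
constant sequence $1$ or one of the sequences $\sigma_k$, $k\in I$. To a scale
we attach
\[
 J=\{i\mid\sigma_i/\sigma\text{ is bounded}\},\qquad
 \fh=\spn\{\bar Y_i\mid i\in J\},\qquad
 F=\spn\{\bar u_j\mid j\notin J\}.
\]
Write $[Y_i,Y_j]=\sum_lc_{ij}^lY_l$. The coefficients converge, and
\begin{equation}\label{eq:jacobi}
 Y_i\cdot(Y_j\cdot w)-Y_j\cdot(Y_i\cdot w)=\sum_lc_{ij}^l\,Y_l\cdot w .
\end{equation}

\emph{Step 1. For every scale, $F$ and $F^\perp$ are invariant under $\fh$.}
Let $i\in J$ and $j\notin J$, and divide \eqref{eq:jacobi} by $\sigma_j$. The
first term on the left tends to $\bar Y_i\cdot\bar u_j$. The second term on
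the left and the terms with $l\in J$ on the right tend to zero. The remaining
terms lie in $\spn\{u_l\mid l\notin J\}$. Hence $\bar Y_i\cdot\bar u_j\in F$.
The invariance of $F^\perp$ follows because the action is skew-adjoint.

\emph{Step 2. The vector $\bar v$ lies in $\spn\{\bar u_j\mid j\in I\}$.}
Take the scale $1$, for which this span is $F$. Write $\bar v=v'+v''$ with
$v'\in F$ and $v''\in\spn\{\bar u_i\mid i\notin I\}\subset F^\perp$. Let
$i\notin I$. Since $s_i$ is bounded, \eqref{eq:Vhess} and \eqref{eq:contra}
give $\delta_w(Y_i\cdot v)\to0$. Thus there is a sequence $Z\to0$ in $\fu$
with $Y_i\cdot v-Z\cdot w\to0$. The components of $Z\cdot w$ along $u_l$,
$l\notin I$, tend to zero, so that $\bar Y_i\cdot\bar v\in F$. Step~1 now
gives $\bar Y_i\cdot v''\in F\cap F^\perp=\{0\}$. By \eqref{eq:star}, $v''$ is
orthogonal to all $\bar u_i$ with $i\notin I$. Hence $v''=0$.

\emph{Step 3. A vector that represents one scale.}
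Now let $\sigma=\sigma_k$ with $k\in I$. For $i\in J$ put
$\rho_i=\lim\sigma_i/\sigma$, and let $J_0=\{i\in J\mid\rho_i>0\}$. Define a
linear map $\phi:\fh\to F^\perp$ by
\[
 \phi(\bar Y_i)=\lim\frac{Y_i\cdot w}{\sigma}=
 \begin{cases}\rho_i\bar u_i,&i\in J_0,\\0,&i\in J\setminus J_0.\end{cases}
\]
We claim that there is a $z\in W$ with
\begin{equation}\label{eq:cobound}
 \phi(Z)=Z\cdot z\ \text{ for all }Z\in\fh,\qquad
 \langle z,\bar u_l\rangle=0\ \text{ for all }l .
\end{equation}

Let $i,j\in J$ and divide \eqref{eq:jacobi} by $\sigma$. The left side stays
bounded and the terms on the right are orthogonal. Therefore $c_{ij}^l\to0$
for $l\notin J$, and $\fh$ is a subalgebra. Projecting the limit of the
equation onto $F^\perp$ and using Step~1, we get
\begin{equation}\label{eq:cocycle}
 Z\cdot\phi(Z')-Z'\cdot\phi(Z)=\phi([Z,Z'])\qquad(Z,Z'\in\fh).
\end{equation}
We now use the Casimir operator as in the classical proof of Whitehead's
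lemma. Let $W^{\fh}$ be the subspace annihilated by $\fh$, and put
$W'=(F+W^{\fh})^\perp$. This space is invariant under $\fh$, and it contains
$\phi(\fh)$ by \eqref{eq:star}. The operator
$\Gamma x=-\sum_{i\in J}\bar Y_i\cdot(\bar Y_i\cdot x)$ commutes with $\fh$
and is positive definite on $W'$. Put
$z'=-\sum_{i\in J}\bar Y_i\cdot\phi(\bar Y_i)\in W'$. For $Z\in\fh$,
\eqref{eq:cocycle} gives
\[
 Z\cdot z'=\Gamma\phi(Z)-\sum_{i\in J}\Bigl([Z,\bar Y_i]\cdot\phi(\bar Y_i)
 +\bar Y_i\cdot\phi([Z,\bar Y_i])\Bigr)=\Gamma\phi(Z).
\]
The sum vanishes because $\ad_Z$ is skew-adjoint on $\fh$. Thus
$z=\Gamma^{-1}z'\in W'$ has the first property in \eqref{eq:cobound}.

For the second property there are three cases. If $l\notin J$, then
$\bar u_l\in F$ is orthogonal to $W'$. If $l\in J_0$, then
$\bar u_l=\bar Y_l\cdot z/\rho_l$ is orthogonal to $z$ by skew-adjointness. If
$l\in J\setminus J_0$, then $\bar Y_l\cdot z=0$ and \eqref{eq:star} applies.

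\emph{Step 4. Nondegeneracy on one scale.}
Keep the scale of Step~3, and put
$t_{ij}=\langle\bar Y_i\cdot\bar y,\bar u_j\rangle$. We show that the matrix
$(t_{ij})_{i,j\in J_0}$ is invertible. Let $(a_i)_{i\in J_0}$ be a nonzero
real vector. Put $Z=\sum a_iY_i$, with limit $\bar Z$, and $x=Z\cdot w/\sigma$,
with limit $\phi(\bar Z)\ne0$. By \eqref{eq:equiv} and \eqref{eq:Vhess},
\[
 \langle Z\cdot y,x\rangle=\sigma V''(w)(x,x)
 \ge\sum_{i\in J_0}\frac{\sigma}{s_i}\,\delta_w(Y_i\cdot x)^2 .
\]
The left side tends to $\sum a_it_{ij}\rho_ja_j$, and
$\sigma/s_i\to1/\rho_i>0$. Suppose that the limit of the left side is zero.
Since $\delta_w$ dominates the distance from $\im\Phi_w$, every vector
$\bar Y_i\cdot\phi(\bar Z)$, $i\in J_0$, then lies in the span of the
$\bar u_l$. So does $\bar Z\cdot\phi(\bar Z)$, and \eqref{eq:cobound} gives
\[
 0=\langle z,\bar Z\cdot\phi(\bar Z)\rangle=-\|\phi(\bar Z)\|^2 ,
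\]
a contradiction. Hence $\sum a_it_{ij}\rho_ja_j>0$ for all $(a_i)\ne0$, and
the matrix is invertible.

\emph{Step 5. Conclusion.}
By \eqref{eq:equiv}, the expression
\[
 \sigma_j\langle Y_i\cdot y,u_j\rangle=V''(w)(Y_i\cdot w,Y_j\cdot w)
 \qquad(i,j\in I)
\]
is symmetric in $i$ and $j$. As $y$ is bounded, $t_{ij}=0$ whenever
$\sigma_i/\sigma_j\to0$. Group the indices in $I$ into the sets $J_0$ of the
different scales, ordered by size. Then $(t_{ij})_{i,j\in I}$ is block
triangular, and its diagonal blocks are invertible by Step~4. By Step~2,
$\bar v=\sum_{j\in I}v_j\bar u_j$. The last relation in \eqref{eq:contra}
says that $\sum_{j\in I}t_{ij}v_j=\langle\bar Y_i\cdot\bar y,\bar v\rangle=0$
for all $i\in I$. Hence $\bar v=0$, which contradicts $\|v\|=1$.
\end{proof}

\begin{theorem}\label{thm:trunc}
On every real flag manifold,
\begin{equation}\label{eq:gentrunc}
 \hO=\frac1{4r}\nabla V(\Omega)\qquad(\Omega\in\fm_P)
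\end{equation}
is a truncation with $L=1$ and some $c>0$.
\end{theorem}

\begin{proof}
Complex conjugation preserves $\fu$, $W$ and $V$, and its fixed space in $W$
is $\fm_P$. Hence $\hO\in\fm_P$. The construction is smooth and compatible
with conjugation by $K$, so it suffices to check (T1)--(T3) at one point $P$.

Condition (T1) follows from Lemma~\ref{lem:V}. The operator
$S=V''(\Omega)/(4r)$ satisfies $0\le S\le\id$. Let $D\in N_PM$ and
$v=(-\imath D)\cdot\Omega=\imath[\Omega,D]\in\im\Phi_\Omega$. By
\eqref{eq:equiv} we have $Sv=\imath[\hO,D]$, so (T2) is the inequality
$\|Sv\|^2\le\langle Sv,v\rangle$. Finally, $\Phi_{\hO}^*v$ is the orthogonal
projection of $[\hO,v]$ onto $\fu$, which is
$\imath\pi_P^\perp[\hO,[\Omega,D]]$. Thus \eqref{eq:key} gives (T3) with
$c=\min\{1,c_0/(16r^2)\}$.
\end{proof}

\section{Newton's method}\label{sec:newton}
We use the scheme of \cite{HHT} with Riemannian normal coordinates for the
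pull back $\mu_P$. They enter only through the gradient and the Hessian, so
the geodesics of $M$ need not be known. The iteration is
\begin{equation}\label{eq:iteration}
 P_{j+1}=\nu_{P_j}\bigl(-\Hess f_A(P_j)^{-1}\grad f_A(P_j)\bigr).
\end{equation}

\subsection{The flag manifold case}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M$ be any real flag manifold. Define $\kappa<1$ and $\nu$ by
\eqref{eq:constants} and \eqref{eq:nu} from a truncation, which exists by
Theorem~\ref{thm:trunc}. Then, for all $A\in\fp$, all $P\in M$ and all
solutions $\xi$ of $\Hess f_A(P)\xi=-\grad f_A(P)$,
\[
 \|\grad f_A(\nu_P(\xi))\|\le\kappa\,\|\grad f_A(P)\| .
\]
\end{theorem}

\begin{proof}
Write $A=D+E$ and $\xi=[\Omega,P]$ as in Proposition~\ref{prop:hess}, so that
$E=[\Omega,D]$. Put
\[
 X=X(\Omega),\qquad H=[\hO,D],\qquad U=\e^{-X}A\e^{X}-D .
\]
By equivariance, and because $D$ is normal at $P$,
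\begin{equation}\label{eq:pyth}
 \|\grad f_A(\nu_P(\xi))\|^2=\|\pi_PU\|^2=\|U\|^2-\|\pi_P^\perp U\|^2 .
\end{equation}
By \eqref{eq:taylor},
\begin{equation}\label{eq:U}
 \|U\|=\|A-\e^XD\e^{-X}\|\le\|E-[X,D]\|+\|X\|\,\|[X,D]\| .
\end{equation}
If $E=0$, then $H=0$ by (T2), and so $U=0$. Otherwise we scale $A$ so that
$\|E\|=1$. Put
\[
 \beta=\langle H,E\rangle,\qquad\gamma=\|\pi_P^\perp[\hO,E]\| .
\]
Conditions (T2) and (T3) give
\begin{equation}\label{eq:bg}
 \|H\|^2\le\beta\le1,\qquad\|E-\tau H\|^2\le1-\tau\beta,\qquad
 \beta+\gamma^2\ge c .
\end{equation}

\emph{Short steps.} Let $\|\Omega\|\le c/4$. Then $\gamma\le c/2$, and hence
$\beta\ge3c/4$. Write $\chi=\chi(\|\Omega\|)$ and
$\vartheta=\chi+(1-\chi)\tau\ge\tau$. Since
$[X,D]=\chi E+(1-\chi)\tau H$, we have $\|[X,D]\|\le\vartheta$ and
\[
 \|E-[X,D]\|=(1-\chi)\|E-\tau H\|
 \le(1-\chi)\Bigl(1-\frac{\tau\beta}2\Bigr)\le1-\frac{\vartheta\beta}2 .
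\]
As $\|X\|\le c/4$, inequality \eqref{eq:U} gives
$\|U\|\le1-\vartheta c/8\le\kappa$.

\emph{Long steps.} Let $\|\Omega\|>c/4$. Then $X=\tau\hO$ and
$\|X\|\le\tau L$. By \eqref{eq:U} and \eqref{eq:bg},
$\|U\|\le\sqrt{1-\tau\beta}+\tau^2L\sqrt\beta$. Both summands are at most $1$,
so that
\begin{equation}\label{eq:Ulong}
 \|U\|^2\le1-\tau\beta+3\tau^2L\sqrt\beta
 \le1-\frac{\tau\beta}2+\frac92\tau^3L^2 .
\end{equation}
Using \eqref{eq:taylor} once more, we have $U=E-[X,D]-[X,E]+\Delta$ with
\[
 \|\Delta\|\le\|X\|\,\|[X,A]\|\le\tau L(\tau+2\tau L)\le3\tau^2L^2 .
\]
The vectors $E$ and $[X,D]$ are tangent at $P$. Therefore
\begin{equation}\label{eq:Uperp}
 \|\pi_P^\perp U\|^2\ge\tfrac12\tau^2\gamma^2-\|\Delta\|^2
 \ge\tfrac12\tau^2\gamma^2-9\tau^4L^4 .
\end{equation}
We insert \eqref{eq:Ulong} and \eqref{eq:Uperp} into \eqref{eq:pyth} and use
$\tau L^2=c/20$. The result is
\[
 \|\pi_PU\|^2\le1-\tau^2\Bigl(\frac{\beta+\gamma^2}2-\frac{9c}{40}
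 -\frac{9c^2}{400}\Bigr)\le1-\frac{c\tau^2}4\le\kappa^2 .\qedhere
\]
\end{proof}

To cover every starting point, we have to say what happens at a singular
Hessian. By Proposition~\ref{prop:hess}, replacing $A$ by $A+\varepsilon P$
leaves the gradient at $P$ unchanged and subtracts $\varepsilon\id$ from the
Hessian. A small shift of this kind restores invertibility. We write
$P_j=\Theta_jQ\Theta_j^\top$ and state the iteration in terms of $\Theta_j$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{Algorithm 1: Trace function on a real flag manifold.}\end{center}
Step 1. Choose any $\Theta_0\in K$ and put $j=0$.

\smallskip
Step 2. Split $A_j=\Theta_j^\top A\Theta_j=D_j+E_j$ with $D_j\in N_QM$ and
$E_j\in T_QM$. Stop if $E_j=0$.

\smallskip
Step 3. Solve $[\Omega_j,D_j+\varepsilon_jQ]=E_j$ for $\Omega_j\in\fm_Q$. Take
$\varepsilon_j=0$ if this makes the system nonsingular. Otherwise take any
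$\varepsilon_j$ that does so and satisfies
$|\varepsilon_j|\,\|Q\|\le\frac12(1-\kappa)\|E_j\|$.

\smallskip
Step 4. Put $\Theta_{j+1}=\Theta_j\e^{X(\Omega_j)}$, increase $j$ and return
to Step 2.
\end{minipage}}
\medskip

Whenever the Hessian at $P_j$ is invertible, this is exactly
\eqref{eq:iteration}. If the algorithm stops, we continue its sequences as
constants.

\begin{theorem}\label{thm:global}
Let $\kappa'=(1+\kappa)/2$. For every $A\in\fp$ and every $\Theta_0\in K$,
Algorithm~1 has the following properties.
\begin{enumerate}
\item[(a)] $\|\grad f_A(P_j)\|=\|E_j\|\le(\kappa')^j\|E_0\|$.
\item[(b)] The matrices $A_j$ converge to a matrix $A_\infty$ that commutes
with $Q$, and $\|A_j-A_\infty\|\le2\|E_j\|/(1-\kappa')$.
\item[(c)] If all critical points of $f_A$ are nondegenerate, then $P_j$
converges quadratically to one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
The step from $P_j$ to $P_{j+1}$ is an exact Newton step for
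$A+\varepsilon_jP_j$. By Theorem~\ref{thm:main},
\[
 \|E_{j+1}\|\le\kappa\|E_j\|+|\varepsilon_j|\,\|Q\|\le\kappa'\|E_j\| .
\]
This proves (a). Let $X_j=X(\Omega_j)$. Condition (T2) implies
$\|[X_j,D_j+\varepsilon_jQ]\|\le\|E_j\|$. With \eqref{eq:taylor} and
\eqref{eq:Xbound} we get
\[
 \|A_{j+1}-A_j\|\le\|[X_j,A_j]\|
 \le\|E_j\|+\tfrac12\|E_j-\varepsilon_jQ\|\le2\|E_j\| ,
\]
and (b) follows by summation.

By (a), all accumulation points of $(P_j)$ are critical. Under the hypothesis
of (c), the Hessians at $P_j$ therefore have uniformly bounded inverses for
large $j$. For such $j$ we have $\varepsilon_j=0$ and
$\|\Omega_j\|\le C\|E_j\|$, with $C$ depending on $A$. Hence
$\sum\|X_j\|<\infty$, and $P_j$ converges to a critical point $P_*$.
Eventually $X_j=\Omega_j$, and then \eqref{eq:pyth} and \eqref{eq:U} give
$\|E_{j+1}\|\le\|\Omega_j\|\|E_j\|\le C\|E_j\|^2$. Near the nondegenerate
point $P_*$, the quantities $\|E_j\|$ and $\|P_j-P_*\|$ are comparable.
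\end{proof}

\subsection{Newton's method along geodesics}
On a Gra{\ss}mannian, Algorithm~1 takes the same steps as the intrinsic Newton
method as long as they are short. The next result shows that the treatment of
long steps matters already for lines, and for almost all matrices of size at
least three.

\begin{theorem}\label{thm:geodesic}
Suppose that $A\in\Sym_n$ has three distinct eigenvalues that are not equally
spaced. This holds in particular if $A$ has at least four distinct
eigenvalues. Then there is a nonempty open set of starting points in
$\Gr_{1,n}$ from which Newton's method along geodesics for $f_A$ converges to
a point that is not critical.
\end{theorem}

\begin{proof}
We lift the iteration to the unit sphere by $P=xx^\top$. Let $\rho=x^\top Ax$
and $m_k=x^\top(A-\rho I)^{-k}x$. If $\rho$ is not an eigenvalue and
$m_1\ne0$, the Hessian is invertible, and the Newton step and the next iterate
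are
\[
 \eta=\frac{(A-\rho I)^{-1}x}{m_1}-x,\qquad
 x_+=x\cos\ell+\frac{\eta}{\ell}\sin\ell,\qquad\ell=\|\eta\| .
\]
Put $u=m_1^2/m_2=1/(1+\ell^2)$ and $q=m_1m_3/m_2^2$. Let a dot denote the
derivative at $x$ in the direction $\eta$. Then
\[
 \dot\rho=\frac2{m_1},\qquad
 \dot m_k=\frac{2(k+1)m_{k+1}}{m_1}-2m_k,\qquad
 \dot u=8-6q-2u .
\]
Since also $\dot u=-2\ell\dot\ell u^2$, the relation $\dot\ell=-\ell$ is
equivalent to
\begin{equation}\label{eq:flat}
 3q=4-2u+u^2 .
\end{equation}

Replacing $A$ by $\pm A+tI$ does not change the iteration. We may thus assume
that $-b$, $0$ and $a$ are eigenvalues, where $0<a<b$. Put $d=1/a-1/b>0$.
Consider unit vectors $x$ in the span of three corresponding unit
eigenvectors, with squared coordinates $p_b$, $\omega\varepsilon$, $p_a$, and
with $\rho=-\varepsilon$. Then $p_a$ and $p_b$ are smooth functions of
$(\omega,\varepsilon)$, equal to $b/(a+b)$ and $a/(a+b)$ at $\varepsilon=0$,
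and
\[
 m_k=\omega\varepsilon^{1-k}+\frac{p_a}{(a+\varepsilon)^k}
 +\frac{p_b}{(\varepsilon-b)^k}.
\]
For $\omega>0$, the functions $u$ and $q$ extend smoothly to $\varepsilon=0$,
where $u=0$ and $q=1+d/\omega$. There \eqref{eq:flat} has the simple root
$\omega=3d$. By the implicit function theorem, \eqref{eq:flat} holds along a
curve $\omega(\varepsilon)$ for small $\varepsilon>0$. Along this curve
$\ell\to\infty$ as $\varepsilon\to0$. Hence it contains a point $x_*$ at which
$\dot\ell=-\ell$ and $\ell=2\pi N$ for a positive integer $N$. This point is
not an eigenvector.

On a neighborhood of $x_*$ in the whole sphere, put $h=\ell-2\pi N$. Then
$x_+=x\cos h+(\eta/\ell)\sin h$, so that
\[
 \|x_+-x\|\le|h(x)|,\qquad
 h(x_+)=\bigl(1+\dot\ell/\ell\bigr)h(x)+O\bigl(h(x)^2\bigr).
\]
On a smaller neighborhood, $|h(x_+)|\le\frac12|h(x)|$. An orbit that starts at
a point $x_0$ sufficiently close to $x_*$ therefore has total length at most
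$2|h(x_0)|$. It converges to a point near $x_*$, which is not an eigenvector.
\end{proof}

\subsection{Other submanifolds}
One may ask on which manifolds \eqref{eq:main} is possible at all. A compact
connected submanifold of a sphere centered at the origin is \emph{taut} if
every linear function that restricts to a Morse function on it has as many
critical points as the sum of its $\mathbb{Z}_2$-Betti numbers. By a theorem
of Wiesendorf \cite[Theorems A and B]{Wiesendorf}, this holds if and only if
all linear functions restrict to Morse--Bott functions. He states the theorem
for energy functionals. In Euclidean space these reduce to squared distance
functions, which are affine on a sphere.

\begin{proposition}\label{prop:taut}
Let $M$ be a compact connected submanifold of such a sphere, and let
$f_a(p)=\langle a,p\rangle$. Suppose that there are a constant $C$ and smooth
maps $\nu_p:T_pM\to M$, with $\nu_p(0)=p$ and $\mathrm{D}\nu_p(0)=\id$, such
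that
\[
 \|\grad f_a(\nu_p(\xi))\|\le C\|\grad f_a(p)\|
\]
whenever $\Hess f_a(p)$ is invertible and $\xi$ is the Newton step. Then $M$
is taut.
\end{proposition}

\begin{proof}
Let $p$ be a critical point of $f_b$ with Hessian $S$, and let $\xi\in\ker S$.
For $a=b-\varepsilon p-\varepsilon\xi$, the gradient of $f_a$ at $p$ is
$-\varepsilon\xi$ and the Hessian is $S+\varepsilon\id$. For small
$\varepsilon>0$ the Newton step is therefore $\xi$. Letting $\varepsilon\to0$
shows that $\nu_p(\xi)$ is a critical point of $f_b$. By the implicit function
theorem, the critical points near $p$ lie in a submanifold of dimension
$\dim\ker S$. They include $\nu_p(\ker S)$, so they fill this submanifold near
$p$. Thus $f_b$ is Morse--Bott.
\end{proof}

Gorodski and Thorbergsson \cite{GT} classified the irreducible representations
of compact connected Lie groups all of whose orbits are taut. Apart from a
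short list of representations of cohomogeneity three, their orbits are real
flag manifolds. With these possible exceptions, Theorem~\ref{thm:main}
therefore covers every irreducible representation for which \eqref{eq:main}
can be achieved on all orbits.

\subsection{An algorithm for the symmetric eigenvalue problem}
Let $\fg=\R^{n\times n}$ with $n\ge2$, and $Q=\diag(1,\dots,n)$. The orbit is
regular, $N_QM$ consists of the diagonal matrices, and $\fm_Q$ of all
skew-symmetric matrices. There are $n(n-1)/2$ positive roots. The Gram matrix
of the simple roots is tridiagonal with entries $-1,2,-1$, so that
$\lambda=4\sin^2(\pi/(2n))\ge4/n^2$. Since $c$ may always be decreased and $L$
increased, Proposition~\ref{prop:regular} allows the values
\[
 c=\frac4{n^2},\qquad L^2=\frac{n^2}2,\qquad\tau=\frac2{5n^4},\qquad
 \kappa=1-\frac2{25n^{10}} .
\]
Algorithm~1 then takes the following form.

\medskip\noindent
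\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{Algorithm 2: Diagonalization of a symmetric matrix.}\end{center}
Step 1. Choose any $\Theta_0\in\SO_n$ and put $j=0$.

\smallskip
Step 2. Compute $(a_{kl})=\Theta_j^\top A\Theta_j$. Stop if this matrix is
diagonal.

\smallskip
Step 3. Form the skew-symmetric matrices $\Omega$ and $\hO$ with entries
\[
 \omega_{kl}=\frac{a_{kl}}{a_{ll}-a_{kk}+\varepsilon_j(l-k)},\qquad
 \widehat\omega_{kl}=\frac{\omega_{kl}}{\sqrt{1+2\omega_{kl}^2}}
 \qquad(k\ne l).
\]
Here $\varepsilon_j=0$ unless two diagonal entries coincide, in which case it
is chosen as in Algorithm~1.

\smallskip
Step 4. With $\chi=\chi(\|\Omega\|)$, put
$\Theta_{j+1}=\Theta_j\exp\bigl(\chi\Omega+(1-\chi)\tau\hO\bigr)$, increase
$j$ and return to Step 2.
\end{minipage}}
\medskip

At a critical point, the diagonal entries are the eigenvalues of $A$. By
Proposition~\ref{prop:hess}, the Hessian there is invertible exactly if they
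are distinct. Theorem~\ref{thm:global} thus gives the following.

\begin{corollary}
For every $A\in\Sym_n$ and every $\Theta_0\in\SO_n$, the matrices
$\Theta_j^\top A\Theta_j$ in Algorithm~2 converge to a diagonal matrix. For
$0<\epsilon<1$, the norm of the off-diagonal part is reduced by the factor
$\epsilon$ after at most $\lceil25n^{10}\log(1/\epsilon)\rceil$ steps. If the
eigenvalues of $A$ are simple, this norm tends to zero quadratically.
\end{corollary}

\section{Conclusions}
The choice of coordinates in Newton's method decides its global behavior. For
linear trace functions on any real flag manifold, one fixed family of
parametrizations makes every Newton step contract the gradient by a factor
that depends on the manifold alone. The natural choice of geodesics, on the
other hand, fails on open sets even for the Rayleigh quotient.

Our results do not control which critical point is reached. The constant
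$\kappa$ is explicit only for regular orbits, where we have not tried to
optimize it. For the other orbits, $\kappa$ and the parameter $\tau$ come from
a compactness argument. We do not know whether every taut submanifold of a
sphere admits parametrizations with property \eqref{eq:main}.

\end{document}
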